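# Nearly Optimal Linear Models of Stable PDE Solution Operators on Compact Sets, for All Time

Claude

*Autonomous unpublished manuscript*

## Abstract

A solution operator that takes time as an input can be queried at any horizon in one call. It is natural to ask whether its size and its need for data must grow with that horizon. This work answers the question for autonomous evolutions that are Lyapunov stable on a compact invariant set. Suppose that the trajectories are bounded by one and are covered by $N$ balls of radius $\epsilon\le1/2$ in the uniform norm on $[0,\infty)$. For every integer $k\ge1$, we construct a diagonal linear ODE of dimension $O\big(k^2N(N/\epsilon)^{2/k}\log(1/\epsilon)\big)$ that reproduces every trajectory, for all time, with error $O(k^2\epsilon)$. Its encoder is continuous and its decoder is linear. No smoothness, contraction rate or bound on stiffness is required. In the worst case $\Omega(N/k^2)$ dimensions are necessary, even with a continuous nonlinear decoder. The construction gives continuous-time Fourier neural operators, with a damped time embedding, that are accurate on the whole time axis. Finally, in a Hilbert space with known bounds on stability and speed, the number of noisy, irregularly timed snapshots needed to learn the evolution up to time $T$ is $O(\log T)$. This growth is optimal.

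## 1 Introduction

Predictions of a time-dependent system are often needed at times that lie on no fixed grid and far beyond a single solver step. Park, Choi, Yoon, Song and Kang (2023) addressed this need with the continuous-time Fourier neural operator (CTFNO), whose weights are modulated by an embedding of the query time. They point out that its parameter count does not depend on the prediction length, and they observe that enforcing stability saves training data.

The available theory explains neither advantage. Their universality theorem fixes an interval $[0,T]$ and allows the network to grow with $T$. Their stability proposition bounds the sensitivity of the model but says nothing about samples. The same difficulty appears in Koopman theory, which replaces nonlinear dynamics by linear dynamics in a latent space. Discretizing the state space commits an error at each step, and without strict contraction these errors add up. For nonexpansive systems in $\mathbb R^d$, the closest quantitative result known to us uses $T^{O(d)}$ latent dimensions (Dogariu et al., 2025). The classical theory of almost periodic functions covers infinite time, but it gives no bound on the dimension.

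In this work, we show that stability on a compact invariant set removes the horizon from the size of the model. The relevant quantity is the number $N$ of futures that can be distinguished at resolution $\epsilon$. For a nonexpansive equation, this is at most the covering number of the set of states. We prove that a linear model of dimension nearly proportional to $N$ is accurate forever, and that this dependence is nearly optimal in the worst case. For nonexpansive semiflows in $\mathbb R^d$, accuracy $\alpha$ costs $\alpha^{-d}$ dimensions up to logarithms. It follows that stability characterizes the evolutions on compact sets that stable continuous-time neural operators can approximate for all time. The same decomposition shows that, under known bounds on stability and speed, the sample complexity is logarithmic in the horizon.

## 2 Background

**Continuous-time FNO.** A Fourier neural operator (FNO; Li et al., 2021) composes a lifting, several Fourier layers and a projection. In a CTFNO the layers take the form
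$$v\mapsto\sigma\Big(W\psi(t)v+b(t,\cdot)+\mathcal F^{-1}\big(\varphi(t,\xi)R(\xi)\,\mathcal Fv\big)\Big).$$
The diagonal matrix $\psi(t)$ and the scalars $\varphi(t,\xi)$ are linear functions of learned time features.

**Stable evolutions.** Let $K$ be a compact subset of the unit ball of a Banach space $X$. A *semiflow* on $K$ is a family of maps $S_t:K\to K$, $t\ge0$, such that $S_0=\mathrm{id}$, $S_{t+s}=S_tS_s$, and every trajectory $u^a(t)=S_ta$ is continuous. We use the stability notion of Park et al., restricted to $K$.

**Definition 2.1 (Stability).** The semiflow is *stable* if $\sup_{t\ge0}\|S_ta'-S_ta\|\to0$ whenever $a'\to a$ in $K$.

**Definition 2.2 (Number of futures).** $N(\epsilon)$ is the least number of closed balls of radius $\epsilon$, in the norm $\sup_{t\ge0}\|\cdot\|$ and centered at trajectories, that cover $\{u^a:a\in K\}$.

Stability makes the set of trajectories compact, so $N(\epsilon)$ is finite. If each $S_t$ is nonexpansive, any $\epsilon$-net of $K$ gives such a cover. Throughout, $C$ and $c$ denote positive absolute constants.

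## 3 Solution Operators for All Time

### 3.1 Linear Latent Models

**Definition 3.1 (Linear latent model).** A linear latent model of dimension $n$ is a map
$$\mathcal M(t,a)=\sum_{j=1}^n e^{\lambda_jt}z_j(a)\,x_j,\qquad \operatorname{Re}\lambda_j\le0,$$
where the $z_j:K\to\mathbb C$ are continuous and $x_j\in X$. If $X$ is real, we complexify it and take the real part.

Such a model encodes the initial state once, runs the ODE $\dot z_j=\lambda_jz_j$, and decodes linearly. It needs no numerical solver.

### 3.2 Universal Approximation

**Theorem 3.2 (Linearization for all time).** *Let $S$ be a stable semiflow on $K$. Let $0<\epsilon\le1/2$, let $k\ge1$ be an integer, and put $N=N(\epsilon)$. There is a linear latent model of dimension*
$$n\le Ck^2N\,(N/\epsilon)^{2/k}\log(1/\epsilon)\tag{1}$$
*such that*
$$\sup_{a\in K}\ \sup_{t\ge0}\ \|S_ta-\mathcal M(t,a)\|\le22k^2\epsilon .$$

For example, $k=\lceil\log(N/\epsilon)\rceil$ gives dimension $CN\log^3(N/\epsilon)$ and error $C\epsilon\log^2(N/\epsilon)$. Appendix A proves a more general statement about families of time series, which also covers partial observations.

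The proof has three steps. First, every trajectory is shadowed by at most $k$ consecutive pieces from a small library. Second, each piece splits into epochs on which it is close to a short trigonometric polynomial. Third, we switch between these polynomials at random times. Averaging over the switching times produces an exactly linear autonomous system.

**Theorem 3.3 (CTFNO for all time).** *Let $X=H^\gamma(\mathbb T^d;\mathbb R^{d_u})$ with $\gamma\ge0$. Let the activation be smooth, Lipschitz and not a polynomial. Under the assumptions of Theorem 3.2, there is an FNO with output blocks $\mathcal N_1,\dots,\mathcal N_{2n}$, where $n$ satisfies (1), such that*
$$\sup_{a\in K}\ \sup_{t\ge0}\ \Big\|S_ta-\sum_{j=1}^{2n}\varphi_j(t)\,\mathcal N_j(a)\Big\|\le23k^2\epsilon .$$
*Each $\varphi_j(t)$ has the form $e^{-\beta t}\cos\omega t$ or $e^{-\beta t}\sin\omega t$ with $\beta\ge0$, and the model is stable in the sense of Definition 2.1. Conversely, a semiflow that is a uniform limit on $[0,\infty)\times K$ of stable models is stable.*

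This is a CTFNO in which only the last layer is modulated. It differs from the original design in two respects: that layer has no activation, and the sinusoidal embedding is damped. Some change to the embedding is unavoidable. A continuous function of finitely many sinusoids keeps returning near its initial value, so it cannot follow a decaying solution forever.

### 3.3 Stability and Data Efficiency

Now let the semiflow be unknown. Fix $0<\epsilon\le1/2$, $\delta>0$, and a $\delta$-net $a_1,\dots,a_N\in K$. Let $\mathfrak S$ be the class of all semiflows on $K$ such that, for all $a,a'\in K$ and $s,t\ge0$,
$$\|a-a'\|\le\delta\ \Longrightarrow\ \|S_ta-S_ta'\|\le\epsilon,\qquad\quad \|S_ta-S_sa\|\le|t-s|.\tag{2}$$
Any other finite speed bound reduces to this one by rescaling time.

**Theorem 3.4 (Logarithmic cost of the horizon).** *Let $T\ge1$ and let $k\ge1$ be an integer.*

*(a) There is a finite set $\mathcal H$ of Borel maps $[0,T]\times K\to K$ with*
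$$\log|\mathcal H|\le Ck^3N^{1+2/k}\log(2N)\log(T/\epsilon)$$
*such that every $S\in\mathfrak S$ is uniformly within $23k\epsilon$ of a member of $\mathcal H$.*

*(b) Let $X$ be a separable Hilbert space and let $S\in\mathfrak S$. Take $M$ independent copies of $(t,a,y)$, where $(t,a)$ has an arbitrary law $\pi$ on $[0,T]\times K$, $\|y\|\le2$, and $\mathbb E[y\mid t,a]=S_ta$. The least-squares estimator $\hat h\in\mathcal H$ satisfies*
$$\mathbb E\int\|\hat h(t,a)-S_ta\|^2\,d\pi\le C\Big(k^2\epsilon^2+\frac{\log(2|\mathcal H|)}{M}\Big).$$

The proof is in Appendix B. The semigroup law is essential. The maps $(t,a)\mapsto g(t)$, with $g:[0,T]\to[0,1]$ 1-Lipschitz, are perfectly stable, yet their entropy grows linearly in $T$.

It also matters that the resolution of the net does not depend on $T$. The obvious method writes $t$ in binary and composes approximations of the maps $S_{2^j}$. It needs each of them to accuracy $\epsilon/\log T$. When the covering number of $K$ is of order $e^{C/\epsilon}$, the resulting bound is of order $T^{C/\epsilon}$.

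## 4 Examples and Optimality

### 4.1 Time-dependent PDEs and other dynamics

Here $\alpha\in(0,1/2)$ denotes the desired accuracy.

**Heat and Burgers' equations.** Consider $\partial_tu+\partial_xf(u)=\nu\,\partial_x^2u$ on $\mathbb R/\mathbb Z$, with smooth $f$ and $\nu\ge0$. For $\nu=0$, take entropy solutions. The evolution is nonexpansive in $L^1$ and preserves $K=\{|a|\le1,\ \mathrm{TV}(a)\le1\}$ (Kružkov, 1970). This set has covering number at most $e^{C/\epsilon}$ (Bartlett et al., 1997). Theorem 3.2 with $k=1$ gives a linear model of dimension at most $e^{C/\alpha}$ that is $\alpha$-accurate in $L^1$ for all time. The bound is independent of the flux and the viscosity, and shocks are allowed.

**Stiff ODEs.** Let $K\subset\mathbb R^d$, and suppose $\|S_ta-S_ta'\|\le\Lambda\|a-a'\|$ for all $t$, with $\Lambda\ge1$. Then $N(\epsilon)\le(3\Lambda/\epsilon)^d$. Taking $k=\lceil\log(1/\alpha)\rceil$ and $\epsilon=\alpha/(22k^2)$ gives
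$$n=O_{d,\Lambda}\big(\alpha^{-d}\log^{2d+3}(1/\alpha)\big).$$
The time scales of the equation do not enter the bound.

**Discrete time.** Take a nonexpansive self-map of $K\subset\mathbb R^d$ and interpolate its orbits linearly. The interpolants are 2-Lipschitz in time, so their shifts are covered by $\lceil1/\epsilon\rceil(3/\epsilon)^d$ balls of radius $2\epsilon$. Theorem A.2 gives dimension $O_d(\alpha^{-d-1}\log^{2d+5}(1/\alpha))$, with no dependence on the horizon.

### 4.2 Lower bounds

One dispersive equation gives all our lower bounds. Let $e_j(x)=e^{ijx}$, which are orthonormal in $L^2(\mathbb T;\mathbb C)$ with normalized measure. For $m\ge1$ and $0<r\le1/2$, set
$$K=\{re^{i\theta}e_j:\theta\in\mathbb R,\ 1\le j\le m\},\qquad S_t^\omega(re^{i\theta}e_j)=re^{i(\theta+\omega_jt)}e_j .$$
Each $S^\omega_t$ is an isometry, and $K$ has an $\epsilon$-net of $m\lceil\pi r/\epsilon\rceil$ points.

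**Proposition 4.1.** *In (a) and (b), let $\omega_1,\dots,\omega_m$ be rationally independent, and suppose the model is within $r/2$ of $S^\omega$ on $[0,\infty)\times K$.*

*(a) A model $\sum_{l\le n}\varphi_l(t)G_l(a)$, with arbitrary scalar functions $\varphi_l$ and arbitrary maps $G_l$, has $n\ge3m/4$.*

*(b) A model $\mathcal D\big(e^{\lambda_1t}z_1(a),\dots,e^{\lambda_nt}z_n(a)\big)$, with $\operatorname{Re}\lambda_l\le0$ and $\mathcal D:\mathbb C^n\to L^2$ continuous, has $n\ge m$.*

*(c) Let $T\ge250$. There is a sampling scheme as in Theorem 3.4(b) under which any estimator with mean squared error at most $r^2/16$, for every $S^\omega$ of speed at most one, needs $M\ge c\,m\,r^{-2}\log(T/r)$ samples.*

The proof is in Appendix C. Taking $r=44k^2\epsilon\le1/2$ shows that the accuracy of Theorem 3.2 can require $N/(140k^2)$ dimensions. Taking $r$ to be a large constant multiple of $k\epsilon$ shows that, for fixed $k$, the sample size in Theorem 3.4 is worst-case optimal up to a factor $O(N^{2/k}\log 2N)$.

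## 5 Related Work

**Neural PDE surrogates.** Kovachki et al. (2021) proved universality of FNOs, and Park et al. (2023) treated continuous time on a bounded interval. Goujon (2026) and Murari et al. (2026) recently proved that norm-constrained networks approximate all nonexpansive Euclidean maps. These results concern a single map or a fixed horizon. Kovachki et al. (2024) showed that general Lipschitz operators can require exponentially many samples in the accuracy. Our bounds concern the additional cost of time and do not remove that obstruction.

**Linear models of nonlinear dynamics.** Korda and Mezić (2018) proved convergence of Koopman approximations on finite horizons. Dogariu et al. (2025, Lemma B.5) obtained the $T^{O(d)}$ linearization quoted above, as a step toward an online algorithm that is insensitive to the dimension. Fan et al. (2024) give an error bound that is uniform in time but depends on a spectral gap. Hauser and Hölz (2025) prove dimension lower bounds that grow with the horizon for systems of positive entropy.

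**Sources of the method.** The qualitative fact that stable compact motions are asymptotically almost periodic is classical (Fréchet, 1941; Dafermos and Slemrod, 1973; Ruess and Summers, 1988). Our contribution is the bound on the dimension and on the entropy. Lemma A.5 is the Fourier argument of Bogolyubov (1939). The trade-off between $k$ hand-overs and size $N^{1+1/k}$ in Lemma A.3 is inspired by distance oracles (Thorup and Zwick, 2005). Lemma A.7 is standard amplification by a median. Theorem A.2 is a robust form of Kronecker's finite-rank theorem, with covering number in place of rank. Other robust forms concern the Hankel operator norm (Adamjan et al., 1971) and stability of functional equations (Shulman, 1996).

## 6 Conclusion & Limitations

A stable evolution on a compact invariant set has a linear model, valid for all time, whose dimension is nearly its number of distinguishable futures. Under the bounds (2), learning it up to time $T$ costs a factor $\log T$ in data. Both statements are close to optimal in the worst case.

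The number $N$ is typically exponential in a power of $1/\epsilon$ for infinite-dimensional sets. Stability excludes chaos and boundaries between basins of attraction. We bound the latent dimension and the number of time features, but not the size of the spatial FNO or of the coefficients. The estimator is not computationally efficient. Whether dimension $O(N)$ and error $O(\epsilon)$ can be achieved together remains open.

## A Universal Approximation

### A.1 Mathematical Notation

| Symbol | Description |
|---|---|
| $X$ | a complex Banach space |
| $Y$ | bounded uniformly continuous functions $[0,\infty)\to X$, with the supremum norm |
| $u_s$ | the shift $u(s+\cdot)$, $s\ge0$ |
| $\mathcal U$ | a shift-invariant subset of the unit ball of $Y$ |
| the balls | a fixed cover of $\mathcal U$ by $N$ closed balls of radius $\epsilon\le1/2$ |
| $\ell$ | $2k+2$ |
| trigonometric polynomial | a finite sum $\sum_je^{i\omega_jt}x_j$ with arbitrary real $\omega_j$ |

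We say that $u$ *visits* a ball at time $t$ if $u_t$ lies in it. The map $t\mapsto u_t$ is continuous, so the set of times at which a given ball is visited is closed. Two points of one ball are within $2\epsilon$, and shifts are nonexpansive: $\|u_t-v_t\|\le\|u-v\|$. When $s=\infty$, the interval $[0,s]$ of times means $[0,\infty)$.

### A.2 Proof of universal approximation

We use two published results.

**Lemma A.1.**

*(a) (Fréchet, 1941; Ruess and Summers, 1988.) If the shifts of $u\in Y$ form a totally bounded set, there is a Bohr almost periodic $g:\mathbb R\to X$ with $\|u(t)-g(t)\|\to0$ as $t\to\infty$. Such a $g$ extends continuously to the Bohr compactification of $\mathbb R$.*

*(b) (Kovachki et al., 2021.) Let the activation be smooth, Lipschitz and not a polynomial. Every continuous operator between vector-valued spaces $H^\gamma(\mathbb T^d)$, $\gamma\ge0$, can be approximated uniformly on compact sets by FNOs that are continuous between these spaces.*

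The general form of Theorem 3.2 is the following.

**Theorem A.2.** *Let $\mathcal U$ be as in A.1 and totally bounded, and let $k\ge1$ be an integer. There are $n$ satisfying (1), numbers $\lambda_j$ with $\operatorname{Re}\lambda_j\le0$, vectors $x_j\in X$, and continuous maps $z_j:\mathcal U\to\mathbb C$ such that*
$$\Big\|u(t)-\sum_{j=1}^ne^{\lambda_jt}z_j(u)x_j\Big\|\le22k^2\epsilon\qquad(u\in\mathcal U,\ t\ge0).$$

We will construct a shift-invariant subspace of $Y$ that has small dimension and lies close to $\mathcal U$. Lemmas A.3–A.7 do not use total boundedness. The first builds the library of pieces.

**Lemma A.3 (Library).** *Let $0<T_0\le\infty$, $T_i=2^iT_0$ and $R=\lfloor N^{1/k}\rfloor+1$. There are families $\mathcal L_0,\dots,\mathcal L_k\subset\mathcal U$, with $|\mathcal L_i|\le N/R^i$ and $\mathcal L_k=\emptyset$, such that:*

*(a) Every $u\in\mathcal U$ is within $2\epsilon$ of a member of $\mathcal L_0$.*

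*(b) For each $u\in\mathcal L_i$ there is $s\le T_i$ such that $\{u_t:t\in[0,s]\}$ is covered by $m(u)\le\min(N,R^{i+1})$ balls. If $s<T_i$, then $\|u_s-v_\sigma\|\le2\epsilon$ for some $v\in\mathcal L_{i+1}$ and some finite $\sigma\le T_i$.*

*In particular,*
$$\sum_i\sum_{u\in\mathcal L_i}m(u)\le kNR\le2kN^{1+1/k}.\tag{3}$$

*Proof.* Form $\mathcal L_0$ by choosing an element of $\mathcal U$ from each ball that meets $\mathcal U$. This gives (a).

Fix $0\le i<k$. Call $u\in\mathcal U$ *long* if it visits at least $R^{i+1}$ balls during $[0,T_i]$. Order these balls by first visit, breaking ties arbitrarily, and let $I(u)$ consist of the first $R^{i+1}$. Let $\mathcal L_{i+1}$ be a maximal family of long trajectories whose sets $I(\cdot)$ are pairwise disjoint. Then $|\mathcal L_{i+1}|\le N/R^{i+1}$. Since $R^k>N$, the family $\mathcal L_k$ is empty.

If $u\in\mathcal L_i$ is not long, take $s=T_i$. Otherwise, by maximality, $I(u)$ shares a ball with $I(v)$ for some $v\in\mathcal L_{i+1}$. Let $s$ and $\sigma$ be the first visits of $u$ and $v$ to this ball. Every ball visited by $u$ strictly before $s$ precedes the shared ball, so it belongs to $I(u)$. Hence $I(u)$ covers $\{u_t:t\le s\}$. ∎

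A single piece may involve many time scales. The next lemma separates them while counting each ball at most twice.

**Lemma A.4 (Epochs).** *Let $u\in\mathcal U$ and $0<s\le\infty$. Suppose $\{u_t:t\in[0,s]\}$ is covered by $m\le N$ balls. There are times $0=t_0<\dots<t_{J+1}\le\infty$ with $t_J\le s\le t_{J+1}$, and integers $1\le m_j\le m$ with $\sum_{j=1}^Jm_j\le2m$, such that:*

*(a) For $1\le j\le J$, there is a compact $A_j\subset[0,t_j]$ of measure at least $t_j/(2m_j)$ with*
$$\|u_{t+p}-u_t\|\le2\epsilon\qquad(p\in A_j,\ t\ge t_j).$$

*(b) If $0\le j\le J$ and $t_{j+1}<\infty$, there are $p_j\in[0,t_{j+1}]$ and $\iota(j)\in\{j,j+1\}\cap[1,J]$ such that, for all $t\in[t_j,4t_{j+1}]$,*
$$t+p_j\in[t_{\iota(j)},8t_{\iota(j)}]\quad\text{and}\quad\|u_{t+p_j}-u_t\|\le2\epsilon .$$

*(c) If $s<\infty$, then $J\ge1$ and $t_{J+1}=2t_J$. If $s=\infty$, there is $r\le t_J$ such that $\|u_r-u_{r'}\|\le2\epsilon$ for arbitrarily large $r'$.*

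*Proof.* Consider only the $m$ given balls, and suppose a finite $t_j\le s$ has been defined. If $2t_j\ge s$, stop with $J=j$ and $t_{J+1}=2t_J$. Otherwise, let $\tau_j$ be the supremum of the times in $[0,s]$ at which $u$ visits a ball that it also visits during $[0,t_j]$. Put
$$t_{j+1}=\max(2t_j,\tau_j).$$
If this is infinite, stop with $J=j$.

Some ball is visited along a sequence of positive times tending to zero, and hence also at zero. Thus $t_1>0$, and the sequence increases strictly.

For $1\le j\le J$, let $m_j$ count the balls visited during $(t_{j-1},t_j]$. If $j<J$, none of them is visited during $(t_{j+1},s]$. So every ball is counted at most twice, and $\sum m_j\le2m$. Since $m_j\ge1$, this count also shows that the procedure stops. The two stopping rules give (c).

For (a), note that $t_{j-1}\le t_j/2$. One of the $m_j$ balls is therefore visited on a compact set $E\subset[t_j/2,t_j]$ of measure at least $t_j/(2m_j)$. Take $A_j=E-\min E$. The required inequality holds at $t=\min E$, and it persists under shifts.

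For (b), if $t_{j+1}=2t_j$, take $\iota(j)=j$ and $p_j=0$. Otherwise $j<J$ and the finite supremum $\tau_j=t_{j+1}$ is attained. Then $\|u_r-u_{t_{j+1}}\|\le2\epsilon$ for some $r\le t_j$. Take $\iota(j)=j+1$ and $p_j=t_{j+1}-r$. Shifting by $t-r$ gives the inequality, and $t+p_j\in[t_{j+1},5t_{j+1}]$. ∎

We next turn large sets of almost periods into short trigonometric polynomials.

**Lemma A.5 (after Bogolyubov).** *Let $G$ be a compact abelian group with Haar probability measure. Let $A\subset G$ be closed with measure $|A|\ge1/q$, and put $\mu=\mathbf 1_A/|A|$. For $0<\eta\le1$, there is a combination $\kappa$ of at most $q(q/\eta)^{1/k}$ characters, with coefficients of modulus at most one, such that $\|\mu^{*\ell}-\kappa\|_\infty\le\eta$.*

*Proof.* By Parseval's identity, $\sum_\chi|\hat\mu(\chi)|^2\le q$. In the Fourier series of the convolution power $\mu^{*\ell}$, keep the terms with $|\hat\mu(\chi)|^2\ge(\eta/q)^{1/k}$. There are at most $q(q/\eta)^{1/k}$ of them. The remaining terms satisfy $\sum|\hat\mu(\chi)|^{2k+2}\le(\eta/q)q=\eta$. ∎

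**Lemma A.6 (Windows).** *In the setting of Lemma A.4, let $1\le j\le J$ and $b\in[t_j,2t_j]$. Let $W\subset Y$ be a closed subspace, and let $F:[b,\infty)\to W$ be continuous with $\|F(t)-u_t\|\le\rho\le1$. There is a $W$-valued trigonometric polynomial $\Psi$, with at most $Ckm_j(N/\epsilon)^{1/k}$ terms, such that $\|\Psi\|\le3$ on $\mathbb R$ and*
$$\|\Psi(t)-u_t\|\le\rho+(2\ell+2)\epsilon\qquad(b\le t\le8t_j).$$

*Proof.* Put $L=(\ell+8)t_j$ and $G=\mathbb R/L\mathbb Z$. Apply Lemma A.5 to $A_j$ with $q=2(\ell+8)m_j$ and $\eta=\epsilon$. Since $(2\ell+16)^{1/k}\le C$, the number of terms is as stated. Let $\tilde F$ be the periodic extension of $F|_{[b,b+L)}$, and define
$$\Psi(t)=\int_G\tilde F(t+p)\,\kappa(p)\,dp .$$
This is a $W$-valued trigonometric polynomial bounded by $2(1+\epsilon)\le3$.

Let $t\in[b,8t_j]$, and let $p$ be a sum of $\ell$ elements of $A_j$. Then $t+p\in[b,b+L)$, so Lemma A.4(a) gives $\|\tilde F(t+p)-u_t\|\le\rho+2\ell\epsilon$. The same bound holds after averaging against $\mu^{*\ell}$. Replacing $\mu^{*\ell}$ by $\kappa$ costs at most $2\epsilon$. ∎

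**Lemma A.7 (Random clock).** *There is a positive random variable $Z$ with $\mathbb P(Z\notin[1,4])\le\epsilon$ such that $w(t)=\mathbb P(Z>t)$ is a linear combination of at most $C\log(1/\epsilon)$ decaying exponentials.*

*Proof.* Let $Z$ be the median of an odd number $n_0$ of independent variables with survival function $2^{-t/2}$. Then $w$ is a polynomial in $2^{-t/2}$ of degree $n_0$ without constant term. Each variable is below $1$ with probability less than $0.3$, and above $4$ with probability $1/4$. Hoeffding's inequality gives $\mathbb P(Z\notin[1,4])\le2e^{-0.08n_0}$. ∎

The key step attaches a new piece to an existing linear model. Its cost depends only on the new piece.

**Lemma A.8 (Gluing).** *Let $V\subset Y$ be a finite-dimensional shift-invariant subspace. Let $u\in\mathcal U$ and $0\le s\le\infty$, and suppose $\{u_t:t\in[0,s]\}$ is covered by $m\le N$ balls. Put $\rho=\operatorname{dist}(u_s,V)$ if $s<\infty$, and $\rho=0$ otherwise. There is a shift-invariant subspace $V'\supset V$ of $Y$ with*
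$$\dim V'\le\dim V+Ckm(N/\epsilon)^{1/k}\log(1/\epsilon),\qquad\operatorname{dist}(u,V')\le\rho+(2\ell+8)\epsilon .$$

*Proof.* For $s=0$, take $V'=V$. Otherwise apply Lemma A.4.

*Step 1: one polynomial per epoch.* We construct $X$-valued trigonometric polynomials $P_0,\dots,P_J$, bounded by $3$, such that
$$\|P_j(t)-u(t)\|\le(2\ell+4)\epsilon\qquad(t_j\le t\le4t_{j+1}).\tag{4}$$
For $1\le i\le J$, let $\Psi_i$ be given by Lemma A.6 with $W=Y$, $F(t)=u_t$, $b=t_i$ and zero initial error. If $t_{j+1}<\infty$, set $P_j(t)=\Psi_{\iota(j)}(t+p_j)(0)$. Lemma A.4(b) gives (4).

It remains to treat $t_{J+1}=\infty$, in which case $s=\infty$. Take $g$ from Lemma A.1(a), regarded as a function on the Bohr compactification $G$. Every half-line $[r,\infty)$ is dense in $G$, because a closed subsemigroup of a compact group is a subgroup. In particular $\|g\|\le1$.

For $x\in G$, define $g^x\in Y$ by $g^x(t)=g(x+t)$. The map $x\mapsto g^x$ is continuous, and $\|g^r-u_r\|\to0$ as $r\to\infty$. Hence every $g^x$ lies in the union of the $m$ closed balls. One ball thus contains $g^x$ for all $x$ in a closed set $E$ of measure at least $1/m$. Fix $x_0\in E$ and put $A=E-x_0$. By density,
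$$\|g(y+p)-g(y)\|\le2\epsilon\qquad(y\in G,\ p\in A).$$
Apply Lemma A.5 with $q=m$ and $\eta=\epsilon$. On $\mathbb R$, the function $Q(t)=\int_Gg(t+p)\kappa(p)\,dp$ is a trigonometric polynomial with at most $m(N/\epsilon)^{1/k}$ terms. It satisfies $\|Q\|\le1+\epsilon$ and $\|Q-g\|\le(2\ell+1)\epsilon$. Choose $r'$ in Lemma A.4(c) so large that $\|u_{r'}-g^{r'}\|\le\epsilon$. Then $P_J(t)=Q(t-r+r')$ satisfies (4).

*Step 2: the hand-over to $V$.* Suppose $s<\infty$. Choose $v\in V$ with $\|u_s-v\|=\rho$, and note that $\rho\le\|u_s\|\le1$. Apply Lemma A.6 with $j=J$, $b=t_{J+1}=2t_J\ge s$, $W=V$ and $F(t)=v_{t-s}$. We obtain a $V$-valued trigonometric polynomial $\Psi$, bounded by $3$, with
$$\|\Psi(r)-u_r\|\le\rho+(2\ell+2)\epsilon\qquad(t_{J+1}\le r\le4t_{J+1}).\tag{5}$$
Each $\Psi_i$ is used at most twice in Step 1, and $\sum m_i\le2m$. So $P_0,\dots,P_J$ and $\Psi$ have at most $Ckm(N/\epsilon)^{1/k}$ terms in total.

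*Step 3: random switching.* For $z>0$, define
$$f_z(t)=\begin{cases}P_j(t),& zt_j\le t<zt_{j+1},\quad 0\le j\le J,\\ \Psi(zt_{J+1})(t-zt_{J+1}),& t\ge zt_{J+1}.\end{cases}$$
The second case is absent when $s=\infty$. We always have $\|f_z(t)-u(t)\|\le4$. For $z\in[1,4]$, (4) and (5) improve this to $\rho+(2\ell+4)\epsilon$. With $Z$ from Lemma A.7, the average $f(t)=\mathbb Ef_Z(t)$ therefore satisfies
$$\sup_{t\ge0}\|f(t)-u(t)\|\le\rho+(2\ell+8)\epsilon .$$
All switches use the same clock, so the error does not depend on $J$.

*Step 4: the average obeys a linear system.* Let $\zeta$ be the density of $Zt_{J+1}$ when $s<\infty$. With the conventions $w(t/0)=0$ and $w(t/\infty)=1$,
$$f(t)=\sum_{j=0}^J\big(w(t/t_{j+1})-w(t/t_j)\big)P_j(t)+\int_0^t\zeta(r)\,\Psi(r)(t-r)\,dr,$$
where the integral is omitted when $s=\infty$. Expanding $w$, $\zeta$ and the polynomials gives at most $Ckm(N/\epsilon)^{1/k}\log(1/\epsilon)$ terms, of two kinds.

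A term of the first kind is $e^{\lambda t}x$, with $x\in X$ and $\operatorname{Re}\lambda\le0$. It spans a shift-invariant line in $Y$. A term of the second kind is
$$H(t)=\int_0^te^{\lambda r}h(t-r)\,dr,\qquad h\in V,\quad\operatorname{Re}\lambda<0 .$$
It is bounded, and splitting the integral for $H(t+\sigma)$ at $r=\sigma$ gives
$$H_\sigma=e^{\lambda\sigma}H+\int_0^\sigma e^{\lambda r}h_{\sigma-r}\,dr\ \in\ \mathbb CH+V .$$
This identity also shows that $H$ is uniformly continuous. The span $V'$ of $V$ and all these terms is thus a shift-invariant subspace of $Y$ containing $f$. ∎

*Proof of Theorem A.2.* Apply Lemma A.3 with $T_0=\infty$. Starting from $V=\{0\}$, apply Lemma A.8 to each member of $\mathcal L_{k-1}$, then of $\mathcal L_{k-2}$, and so on down to $\mathcal L_0$. By (3), the final dimension is at most
$$2kN^{1+1/k}\cdot Ck(N/\epsilon)^{1/k}\log(1/\epsilon),$$
which gives (1).

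When $u\in\mathcal L_i$ is processed with $s<\infty$, its successor $v\in\mathcal L_{i+1}$ has already been processed. Shift invariance gives
$$\operatorname{dist}(u_s,V)\le2\epsilon+\operatorname{dist}(v_\sigma,V)\le2\epsilon+\operatorname{dist}(v,V).$$
Each level therefore adds at most $(2\ell+10)\epsilon=(4k+14)\epsilon$ to the error. By Lemma A.3(a), every $u\in\mathcal U$ is within $(4k^2+14k+2)\epsilon$ of the final space $V$.

To obtain a continuous encoder, take a finite $\epsilon/2$-net $\{u^{(i)}\}\subset\mathcal U$ and nearest points $v^{(i)}\in V$. Let $z(u)$ be the average of the $v^{(i)}$ with weights proportional to $(\epsilon-\|u-u^{(i)}\|)_+$. This map is continuous and bounded, and it adds at most $\epsilon$ to the error.

The shifts act on $V$ as a continuous bounded matrix semigroup $e^{tB}$, and $z(u)(t)=(e^{tB}z(u))(0)$. By boundedness, $B$ is the direct sum of a diagonalizable part with imaginary spectrum and a part whose eigenvalues have negative real parts. The semigroup of the second part depends continuously on its generator, uniformly on $[0,\infty)$. We may therefore perturb that part to a diagonalizable one at a further cost of $\epsilon$. Expanding in an eigenbasis gives the required form. The total error is at most $(4k^2+14k+4)\epsilon\le22k^2\epsilon$. ∎

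*Proof of Theorem 3.2.* By stability, $a\mapsto u^a$ is continuous in the supremum norm. Since $(u^a)_s=u^{S_sa}$, the trajectories are uniformly continuous and form a compact shift-invariant subset of $Y$. Apply Theorem A.2 and use the encoder $a\mapsto z_j(u^a)$. For real $X$, use a complexification in which $X$ embeds isometrically and the real part is a contraction. ∎

*Proof of Theorem 3.3.* Write $\lambda_j=-\beta_j+i\omega_j$. Then
$$\operatorname{Re}\big(e^{\lambda_jt}z_j(a)x_j\big)=e^{-\beta_jt}\cos(\omega_jt)\operatorname{Re}\big(z_j(a)x_j\big)-e^{-\beta_jt}\sin(\omega_jt)\operatorname{Im}\big(z_j(a)x_j\big).$$
Extend each $z_j$ continuously to $X$ by Tietze's theorem. By Lemma A.1(b), one FNO approximates all $2n$ coefficient operators on $K$ to accuracy $\epsilon/(2n)$. Since $|\varphi_j|\le1$, the additional error is at most $\epsilon$ at every time, and the model is stable.

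Conversely, stability means continuity of the map from initial states to trajectories in the supremum norm. This property passes to uniform limits. ∎

## B Stability and Data Efficiency

*Proof of Theorem 3.4(a).* We describe each $S\in\mathfrak S$ by a short binary string from which a fixed decoder approximates it. All lists are written in self-delimiting form.

By (2), the trajectories form a shift-invariant subset of $Y$ covered by $N$ balls of radius $\epsilon$. Taking $t=0$ shows that every state is within $\epsilon$ of a net point. Rescale time so that the speed is at most $\epsilon$. Moving a time by at most one then costs at most $\epsilon$.

Apply Lemma A.3 with $T_0=\lceil T/\epsilon\rceil$, and apply Lemma A.4 to every piece with $s>0$. All times and periods recorded below are at most $T_*=(\ell+9)2^kT_0$, and $\log T_*\le Ck\log(T/\epsilon)$.

*Coding a window.* Fix a piece $u$ and an index $1\le j\le J$. Put
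$$b=\lceil t_j\rceil,\qquad L=(\ell+9)b,\qquad A=\{\lceil p\rceil:p\in A_j\}.$$
Then $|A|\ge\max(1,t_j/(2m_j))\ge b/(4m_j)$. Also $\|u_{t+p}-u_t\|\le3\epsilon$ for $p\in A$ and $t\ge b$.

Apply Lemma A.5 in $\mathbb Z/L\mathbb Z$ with $q=4(\ell+9)m_j$ and $\eta=1/8$. Round the coefficients of $\kappa$ with error at most $1/(16L)$ each. There are at most $L$ of them, so the result $\tilde\kappa$ satisfies $\|\tilde\kappa-\mu^{*\ell}\|_\infty<1/4$. Recording $b$ and $\tilde\kappa$ takes at most $Ckm_jN^{1/k}\log T_*$ bits. The decoder can then compute $D=\{\operatorname{Re}\tilde\kappa\ge1/4\}$, which satisfies
$$\{\mu^{*\ell}\ge1/2\}\subset D\subset\{\mu^{*\ell}>0\}.$$
The function $\mu^{*\ell}$ has mean one and is at most $q$. Hence $D$ has density at least $1/(2q)$. Every element of $D$ is the residue of a sum of $\ell$ elements of $A$.

By a union bound, $\lfloor2q\log L\rfloor+1$ independent uniform residues meet every translate of $D$ with positive probability. Let $\Gamma$ be the lexicographically first smallest set that meets every translate. The decoder computes $\Gamma$ from $D$. Represent its elements by integers in $[b,b+L)$. For each $x\in\Gamma$, record a net point within $\epsilon$ of $u(x)$.

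Given an integer $t\in[b,9b]$, the decoder finds the first $x\in\Gamma\cap(t+D)$ and returns its net point. We have $x\equiv t+p$, where $p\in[0,\ell b]$ is a sum of $\ell$ elements of $A$. Both $x$ and $t+p$ lie in $[b,b+L)$, so they are equal. The answer is therefore within $(3\ell+1)\epsilon$ of $u(t)$. The whole window takes at most
$$Ckm_jN^{1/k}\log(2N)\log T_*\ \text{ bits}.$$

*Coding a piece.* Record all its windows and the integers $\iota(j)$ and $\lceil p_j\rceil$. Given an integer $t\in[0,s]$, the decoder finds the largest $j\le J$ with $\lceil t_j\rceil\le t$. Then $t_j\le t\le t_{j+1}$. It queries window $\iota(j)$ at time $t+\lceil p_j\rceil$. By Lemma A.4(b), this query is admissible and the answer is within $(3\ell+4)\epsilon$ of $u(t)$. Since $J\le\sum m_j\le2m(u)$, the piece takes at most $Ckm(u)N^{1/k}\log(2N)\log T_*$ bits.

*Coding the semiflow.* For each $u\in\mathcal L_i$ with $s<T_i$, also record $\lceil s\rceil$, $\lceil\sigma\rceil$ and the index of the successor $v$. An integer query $t\in[s,T_i]$ is passed to $v$ at time
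$$t-\lceil s\rceil+\lceil\sigma\rceil\in[0,T_{i+1}].$$
This time differs from $t-s+\sigma$ by less than one, so the hand-over costs at most $3\epsilon$. Every query ends after at most $k$ hand-overs.

Finally, for each net point record a member of $\mathcal L_0$ within $2\epsilon$ of its trajectory. On input $(t,a)$, the decoder rounds $t$ down, replaces $a$ by the first net point within $\delta$, and queries the recorded member. These steps cost at most $4\epsilon$. The total error is at most
$$(3\ell+4+3k+4)\epsilon=(9k+14)\epsilon\le23k\epsilon .$$
By (3), the total length is at most $Ck^2N^{1+2/k}\log(2N)\log T_*$. Let $\mathcal H$ be the set of maps decoded from the strings of members of $\mathfrak S$. ∎

*Proof of Theorem 3.4(b).* For $h\in\mathcal H$, put
$$\xi_h=\|h(t,a)-y\|^2-\|S_ta-y\|^2 .$$
Then $\mathbb E\xi_h=\int\|h(t,a)-S_ta\|^2d\pi$, $|\xi_h|\le12$, and $\mathbb E\xi_h^2\le36\,\mathbb E\xi_h$. By Bernstein's inequality and a union bound, with probability at least $1-e^{-x}$ all the empirical means satisfy
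$$|\bar\xi_h-\mathbb E\xi_h|\le\tfrac12\mathbb E\xi_h+C\,\frac{\log(2|\mathcal H|)+x}{M}.$$
On this event, the empirical minimizer has risk at most $3(23k\epsilon)^2+C(\log(2|\mathcal H|)+x)/M$. Integrating the tail in $x$ proves the claim. ∎

## C Lower Bounds

*Proof of Proposition 4.1(a).* For each $j$, evaluate the model at $(t,re_j)$, take its $e_j$-coefficient, and divide by $r$. The resulting vector lies in a fixed subspace $E\subset\mathbb C^m$ of dimension at most $n$. Its $j$-th coordinate is within $1/2$ of $e^{i\omega_jt}$.

By Kronecker's density theorem, the curve $(e^{i\omega_jt})_j$, $t\ge0$, is dense in the $m$-torus. Every point of the torus therefore has squared distance at most $m/4$ from $E$. A uniformly random point has identity covariance, so its mean squared distance from $E$ is $m-\dim E$. Thus $n\ge3m/4$. ∎

*Proof of Proposition 4.1(b).* Fix $j$ and take $a=re_j$. Let $\chi(t)$ be the vector of those $e^{\lambda_lt}$ for which $\operatorname{Re}\lambda_l=0$. The closure $G$ of this curve is a torus, possibly trivial, and every tail of the curve is dense in $G$. The other latent coordinates tend to zero. By continuity of $\mathcal D$, there is a continuous $F:G\to\mathbb C$ with
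$$|F(\chi(t))-e^{i\omega_jt}|\le\tfrac12+o(1)\qquad(t\to\infty).$$
Hence $F$ has no zeros. A continuous function without zeros on a torus is a character times the exponential of a continuous function. A continuous argument of $F(\chi(t))$ therefore equals $\beta t+O(1)$, where $\beta$ is an integer combination of the numbers $\operatorname{Im}\lambda_l$. The displayed inequality forces $\beta=\omega_j$.

All $m$ rationally independent frequencies thus lie in a group with at most $n$ generators. So $n\ge m$. ∎

*Proof of Proposition 4.1(c).* Put $Q=\lfloor T/(2\pi r)\rfloor\ge64$, and restrict each $\omega_j$ to $(2\pi/T)\{1,\dots,Q\}$. The speed is then at most one. Draw $t\in[0,T]$ and $j\in\{1,\dots,m\}$ independently and uniformly, and set $a=re_j$. Observe $y=(\zeta_1+i\zeta_2)e_j$, where $\zeta_1,\zeta_2$ are conditionally independent signs with means $r\cos\omega_jt$ and $r\sin\omega_jt$. This scheme meets the conditions of Theorem 3.4(b).

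Two signs with means $x,x'\in[-1/2,1/2]$ have Kullback–Leibler divergence at most $\frac43(x-x')^2$. The laws of one sample under any two frequency vectors therefore have divergence at most $6r^2$.

A Hamming ball of radius $m/2$ contains at most $2^mQ^{m/2}$ frequency vectors. Greedy selection gives at least $(Q/4)^{m/2}\ge Q^{m/3}$ vectors that pairwise differ in at least $m/2$ coordinates. By orthogonality on $[0,T]$, their semiflows are at distance at least $r$ from each other in $L^2$ of the sampling law.

By Markov's inequality, an estimator with mean squared error at most $r^2/16$ is at distance less than $r/2$ from the truth with probability at least $3/4$. It then identifies the frequency vector. Fano's inequality gives
$$6Mr^2\ge\tfrac34\cdot\tfrac m3\log Q-\log2\ge\tfrac m{12}\log Q .$$
Since $\log Q\ge c\log(T/r)$, the claim follows. ∎
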